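\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{C.\arabic{cond}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\large\textsc{Agnostic Learning of Single-Layer Neural Networks from Persistent Reversible Time Series in Polynomial Time at Fixed Accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

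\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that attains an oracle inequality for single-layer neural networks from one dependent time series. For fixed accuracy and fixed norm bounds, its running time is polynomial in the dimension and the sample size. We assume that the data are $\beta$-mixing, sub-Weibull and driven by a reversible Markov chain. The predictors must change slowly relative to the accuracy, forget their past on the diffusive time scale, and have a conditional mean that is nearly linear in observed regressors. Their marginal law need not be Gaussian, a product measure, or known, and the regression function is arbitrary. With i.i.d.\ data, a standard hardness assumption excludes such an algorithm even for one neuron and Gaussian predictors. The result applies to Langevin and Glauber dynamics with a dimension-free Poincar\'e inequality. Under standard hardness assumptions we also show that reversibility cannot be dropped, and that the running time cannot be polynomial in all parameters.
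\end{abstract}

\section{Introduction}

An oracle inequality states that an estimated prediction rule is almost as accurate as the best rule in a given class, whether or not the class is correctly specified. \citet{ABG} prove such an inequality for the empirical risk minimizer (ERM) over single-layer neural networks with $\beta$-mixing sub-Gaussian data. With $d$ predictors their excess risk is of order $\sqrt{d\log(n)/n}$, where the effective sample size $n$ discounts the number of observations for dependence. They present the ERM as a benchmark, since it is not what one computes in practice. This leaves open whether any feasible procedure comes close to the best network.

For independent data the answer is believed to be no. Take Gaussian predictors and a single ReLU unit. Reaching excess risk $\eps$ takes time $d^{\Omega(\log(1/\eps))}$ if sparse noisy parities are hard to learn \citep{GKK}, and it has statistical query complexity $d^{\mathrm{poly}(1/\eps)}$ \citep{DKPZ}. The exponent of $d$ thus grows with the accuracy. No argument that only compares dependent data with independent data can avoid this obstacle.

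We show that dependence can remove it. Suppose that the data are functions of a reversible Markov chain, that the predictors move by about $m^{-1/2}$ per period in each direction, and that the chain forgets its past in about $m$ periods. Suppose also that the tails are sub-Weibull and that the conditional mean of the predictors is nearly linear in some observed regressors. If $m$ exceeds a fixed power of $1/\eps$ and of the norm bounds, our algorithm returns a single-layer network whose risk is within $\eps$ of the best norm-bounded network of any width. For sub-Gaussian data, it needs an effective sample size that is linear in the dimension and polynomial in $m$. Its running time is linear in the sample size and quadratic in the dimension, times a factor that depends exponentially on the accuracy and the norm bounds.

The proof rests on a covariance inequality. Given the present state of a reversible chain, the past and the future are independent copies of each other. Multiplying a forward statistic by a backward one therefore estimates a positive semidefinite matrix. We construct such a matrix with two properties, both valid up to small errors. Its trace is bounded independently of $d$. Its quadratic form at $\omega$ bounds the covariance between the target and the wave $e^{\ii\omega'X}$. Hence a bounded number of eigenvectors detect all nonlinear dependence between the target and linear indices of the predictors. We use these eigenvectors to search for the best hidden unit in a tree whose size does not depend on $d$.

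We verify the assumptions for Langevin diffusions and for Glauber dynamics. We then give three reductions from the i.i.d.\ problem. Under the hardness assumptions mentioned in Section \ref{sec:limits}, they show that neither reversibility nor our bound on the conditional variance can be dropped, and that the exponential factor cannot be made polynomial.

Three lines of earlier work are relevant. The first gives statistical guarantees under mixing, and includes \citet{ABG}, \citet{DM} and \citet{ZTPM}. The second concerns the computational cost of fitting networks. With i.i.d.\ Gaussian predictors, correctly specified positive combinations of ReLU units can be learned in polynomial time \citep{DDWZ,Zheng}. The closest result to ours is due to \citet{DKKTZ}. They learn misspecified networks with $K$ units in time $\mathrm{poly}(d)2^{\mathrm{poly}(K/\eps)}$, when the predictors are Gaussian and the learner may query the target at points of its choice. We take from them the idea of diagonalizing a gradient matrix of bounded trace. We use neither queries nor Gaussianity. The third line shows that dynamics can make learning easier. It covers Boolean functions observed along a random walk on the cube \citep{BMOS,CMM} and problems involving Markov random fields \citep{KM,GMM}. Two of our tools are classical: the Poisson equation for reversible chains \citep{KV}, and the greedy reduction of network fitting to the search for one unit \citep{LBW,Bach}.

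Section \ref{sec:main} states the assumptions and the main theorem. Section \ref{sec:app} gives the applications and Section \ref{sec:limits} the reductions. Section \ref{sec:proof} describes the algorithm and proves the theorem. Section \ref{sec:end} concludes, and Appendix \ref{sec:appendix} contains the remaining proofs.

\section{Basic Framework, Assumptions and Main Result}\label{sec:main}

We observe $(Y_t,X_t,Z_t)$, $t=1,\dots,T$, from a stationary series with $\beta$-mixing coefficients $\beta(l)$. Here $Y_t\in\R$ is the target and $X_t\in\R^d$ is the vector of predictors. The vector $Z_t\in\R^q$ is used only to model the conditional mean of $X_{t+1}$, and it may equal $X_t$. Put $D=d+q$ and $\Delta=X_1-X_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L_p$ norm. For complex variables, $\Cov(U,V)=\E UV-\E U\,\E V$.

Fix a known $1$-Lipschitz activation $\sigma$ and constants $B,W>0$. Let $\F$ be the class of networks
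\[
f(x)=\psi_0+\sum_{k=1}^K\psi_k\,\sigma(w_k'x+b_k),\qquad \sum_{k=1}^K|\psi_k|\le B,\quad |w_k|\le W,
\]
with arbitrary width $K$, intercept $\psi_0$ and biases $b_k$. Let $\F_0$ be the subclass with $|b_k|\le W$ for all $k$. For suitable $B$ and $W$, it contains the networks studied by \citet{ABG}. The risk of $f$ is $R(f)=\E(Y-f(X))^2$, where $(Y,X)$ has the stationary law and is independent of the sample.

The assumptions involve a constant $\Lambda\ge\max\{2,B,W\}$, a positive integer $m$, and exponents $\zeta>0$ and $\alpha\in(0,2]$.

\begin{asm}[Reversibility]\label{a:rev}
The vector $(Y_t,X_t,Z_t)$ is a fixed measurable function of $S_t$, where $\{S_t\}_{t\in\mathbb Z}$ is a stationary reversible Markov chain on a Polish space.
\end{asm}

The state $S_t$ need not be observed. It may contain latent variables and the regression errors, which can be serially dependent. Define
\[
\lambda(l)=\sup|\Cov(g(S_0),h(S_l))|,
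\]
where the supremum is over complex functions bounded by one in modulus. Up to a constant, this is the strong mixing coefficient of the chain.

\begin{asm}[Persistence]\label{a:per}
$(i)$ $\Var(v'X_1\mid S_0)\le\Lambda^2/m$ a.s.\ for every unit vector $v$.

\noindent$(ii)$ One of the following holds:
\begin{itemize}
\item[$(a)$] $\|v'\Delta\|_4\le\Lambda/\sqrt m$ for every unit vector $v$;
\item[$(b)$] $X_t\in\{-1,1\}^d$, at most one coordinate changes per period, and $\|v'\Delta\|_2\le\Lambda/\sqrt m$ for every unit vector $v$.
\end{itemize}
$(iii)$ $\lambda(l)\le(m/l)^\zeta$ for all $l\ge1$.
\end{asm}

This is the scaling of a diffusion observed $m$ times per unit of relaxation time. It restricts the marginal law indirectly, because a chain with small steps cannot forget its past quickly if its stationary law has a bottleneck. Part $(iii)$ uses $\lambda$ rather than $\beta$ because a spectral gap bounds $\lambda$ without any factor depending on $d$.

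\begin{asm}[Conditional mean]\label{a:mean}
There is a matrix $A$ with $\|A\|\le\Lambda$ such that $\rho=\E(X_1\mid S_0)-AZ_0$ satisfies $\|v'\rho\|_2\le\Lambda m^{-3/2}$ for every unit vector $v$.
\end{asm}

The matrix $A$ is unknown. The choice $Z_t=X_t$ gives a vector autoregression with martingale difference innovations. Nonlinear dynamics are covered by including transformations of $X_t$ in $Z_t$. The tolerance $m^{-3/2}$ accommodates the discretization error of a diffusion.

\begin{asm}[Sub-Weibull tails]\label{a:tail}
For all $p\ge1$ and all unit vectors $v$ of the appropriate dimension, $\|Y_0\|_p$, $\|v'X_0\|_p$ and $\|v'Z_0\|_p$ are at most $\Lambda p^{1/\alpha}$.
\end{asm}

We measure running time in real arithmetic operations. An evaluation of $\sigma$ or of an elementary function counts as one operation, and a symmetric eigendecomposition counts as $D^3$.

\begin{thm}[Oracle inequality]\label{thm:main}
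There are a constant $C=C(\alpha,\zeta)$ and an algorithm with the following property. Suppose that \ref{a:rev}--\ref{a:tail} hold. Let $\eps,\delta\in(0,1)$ and $\kappa=\Lambda/\eps$. Suppose that $m\ge\kappa^C$, and let $n$ be an integer with
\[
n\ge m^C\big(D+\log(1/\delta)\big)^{2/\alpha}\qquad\text{and}\qquad\lfloor T/n\rfloor>2m^2 .
\]
Given the sample and $(\sigma,B,W,\Lambda,m,\alpha,\zeta,\eps,n)$, the algorithm runs in time $TD^2\exp(\kappa^C)$. It returns a network $\hat f\in\F$ with at most $\kappa^C$ hidden units such that
\begin{equation}\label{eq:oracle}
R(\hat f)\le\inf_{f\in\F_0}R(f)+\eps
\end{equation}
with probability at least $1-\delta-n\,\beta(\lfloor T/n\rfloor-2m^2)$.
\end{thm}

We make four comments on the theorem.

First, dependence plays two roles. The integer $n$ is an effective sample size, and slow mixing forces it to be much smaller than $T$. The condition $m\ge\kappa^C$ works in the opposite direction, since it requires the data to be sufficiently persistent. This lower bound on $m$ does not involve the dimension.

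Second, the leading constant in \eqref{eq:oracle} is one, and no smoothness or structure is imposed on $\E(Y\mid X)$. The algorithm is not given the marginal law, the conditional covariances or $A$.

Third, $\hat f$ has the same activation and obeys the same bounds $B$ and $W$ on its weights as the benchmark. Only its biases may be larger.

Last, the gain is computational. We do not optimize $C$, and the sample size needed for a given accuracy is larger than that of the ERM. The running time is polynomial in $T$ and $D$ whenever $\kappa\le(\log T)^{1/C}$.

\section{Application to Langevin and Glauber Dynamics}\label{sec:app}

In this section $Y_t=\Psi(X_t,\epsilon_t)$, where the $\epsilon_t$ are i.i.d.\ and independent of the predictors. The function $\Psi$ is unknown and is restricted only by $\|Y_0\|_p\le\Lambda p$ for $p\ge1$. We consider one continuous and one discrete model for the predictors.

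\begin{cond}[Langevin dynamics]\label{c:lan}
$X_t=V_{t/m}$, where $V$ is the stationary solution of $dV_s=-\nabla U(V_s)\,ds+\sqrt2\,d\mathsf B_s$ and $\mathsf B$ is a standard Brownian motion. The potential $U$ is smooth and $\|\nabla^2U\|\le\Lambda$. The law $\pi\propto e^{-U}$ has mean zero and satisfies $\Var_\pi(f)\le\int|\nabla f|^2d\pi$ for all smooth $f$. Moreover $\nabla U=\Theta\varphi$, where $\Theta$ is an unknown matrix with $\|\Theta\|\le\Lambda$, and $\varphi$ is a known $\Lambda$-Lipschitz map with $|\int\varphi\,d\pi|\le\Lambda$. We set $Z_t=(X_t',\varphi(X_t)')'$.
\end{cond}

The potential need not be convex. If it is known, one may take $\varphi=\nabla U$.

\begin{cond}[Glauber dynamics]\label{c:gla}
$\pi$ is a positive law on $\{-1,1\}^d$ with $|\int x\,d\pi|\le\Lambda$ and known single-site conditional laws. The stationary chain $X_t$ redraws one uniformly chosen coordinate per period from its conditional law, and its spectral gap is at least $1/(\Lambda d)$. We set $m=\lceil\Lambda d\rceil$ and $Z_t=\E(X_{t+1}\mid X_t)$.
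\end{cond}

When $\pi$ is uniform, this is the random walk model of \citet{BMOS}. In general the coordinates may interact, and the graph of interactions is not restricted.

\begin{corollary}\label{cor:app}
There is an absolute constant $C$ with the following property. Suppose that \ref{c:lan} or \ref{c:gla} holds, that $m\ge(\Lambda/\eps)^C$ and that $T\ge(mD/\delta)^C$. Then one can compute from the sample, in time $TD^2\exp((\Lambda/\eps)^C)$, a network $\hat f\in\F$ that satisfies \eqref{eq:oracle} with probability at least $1-\delta$.
\end{corollary}

Under \ref{c:gla} the condition on $m$ holds automatically once $d\ge(\Lambda/\eps)^C$.

\section{Computational Limits}\label{sec:limits}

In \emph{Gaussian ReLU regression} one is given i.i.d.\ copies of $(x,y)$ with $x\sim N(0,I_d)$ and $|y|\le1$. The task is to find, with probability $2/3$, a predictor whose risk is within $\eps$ of
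\[
\inf_{|w|\le1,\ b\in\R}\E\big(y-(w'x+b)_+\big)^2 .
\]
If the Learning with Errors problem is subexponentially hard, this cannot be done in time $\mathrm{poly}(d/\eps)$ \citep{DKR}. If learning $k$-sparse noisy parities takes time $d^{\Omega(k)}$, it takes time $d^{\Omega(\log(1/\eps))}$; see \citet{GKK} and the discussion in \citet{DKR}. In particular, it then cannot be done in time $d^{O(1)}$ times a function of $\eps$.

Call a procedure a \emph{learner} if it has the statistical guarantee of Theorem \ref{thm:main}, for some constant $C$, when $\sigma$ is the ReLU, $\alpha=2$ and $\zeta=1$. Its output may be any predictor that can be evaluated within its running time.

\begin{prop}\label{prop:limits}
$(i)$ If some learner runs in time $\mathrm{poly}(T,D,\kappa)$, then Gaussian ReLU regression can be solved in time $\mathrm{poly}(d/\eps)$.

\noindent$(ii)$ Suppose that a learner runs in time $(TD)^{O(1)}$ times a function of $\kappa$. Suppose that its guarantee survives either the removal of \ref{a:per}$(i)$ or the removal of the word ``reversible'' from \ref{a:rev}. Then Gaussian ReLU regression can be solved in time $d^{O(1)}$ times a function of $\eps$.
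\end{prop}

Thus slow movement and mixing do not suffice by themselves. We do not know whether \ref{a:mean} can be removed.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In this section and its appendix, $C$ depends only on $\alpha$ and $\zeta$ and may change from line to line. Since $\kappa\ge2$, constant factors can be absorbed into powers of $\kappa$.

We begin with the covariance inequality. Let $g$ be a complex function of the state with $|g|\le1$. Let $\ell$ be a positive integer and $L=\ell m$. Define forward and backward sums and innovations by
\[
g^\pm=\sum_{l=1}^L g(S_{\pm l}),\qquad e^\pm=X_{\pm1}-AZ_0,
\]
and set
\[
M(g)=\re\E\big[g^+\,\overline{g^-}\,e^+(e^-)'\big],\qquad Q(g)=M(g)+\diag M(g).
\]
Here $\diag M$ is the diagonal part of $M$. If $g(S_t)$ is a function of the observations and $A$ is given, then $Q(g)$ can be estimated by a sample average.

\begin{prop}[Covariance inequality]\label{prop:cov}
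Under \ref{a:rev}--\ref{a:mean} there is a positive semidefinite matrix $Q_0(g)$ such that
\begin{itemize}
\item[$(i)$] $\tr Q_0(g)\le8\Lambda^2\ell$;
\item[$(ii)$] $\|Q(g)-Q_0(g)\|\le10\Lambda^2\ell^2/\sqrt m$;
\item[$(iii)$] for every $\omega\in\R^d$,
\[
\big|\Cov\big(g(S_0),e^{\ii\omega'X_0}\big)\big|\le(1+|\omega|)\sqrt{\omega'Q_0(g)\,\omega}+\ell^{-\zeta}+\frac{\Lambda|\omega|+\Lambda^2|\omega|^2\sqrt\ell}{\sqrt m}.
\]
\end{itemize}
\end{prop}

Next we pass from waves to hidden units. Let $G$ be a real function of the state with $|G|\le1$, and put
\[
c(w,b)=\Cov\big(G(S_0),\sigma(w'X_0+b)\big).
\]
For a positive integer $N$ and a trial weight $w_0$, let $\chi_k(S_t)=\exp(\ii\pi k\,w_0'X_t/(2N))$ and
\[
\mathcal Q(w_0)=\sum_{|k|\le N^4}\big\{Q(G\chi_k)+Q(\chi_k)\big\}.
\]
Define $\mathcal Q_0(w_0)$ in the same way from $Q_0$. Each sum contains at most $6N^4$ matrices. Let $\mathcal B=\{j/N:j\in\mathbb Z,\ |j|\le2N^2\}$.

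\begin{prop}[Decoupling]\label{prop:dec}
Suppose that \ref{a:rev}--\ref{a:tail} hold and let $\eta\in(0,1)$. There are integers $N,\ell$ and a number $\gamma\in(0,1)$, depending only on $\Lambda,\eta,\alpha,\zeta$ and satisfying $N,\ell,1/\gamma\le(\Lambda/\eta)^C$, such that the following holds when $m\ge(\Lambda/\eta)^C$. If $|w|,|w_0|,|b|\le W$ and
\begin{equation}\label{eq:stop}
(w-w_0)'\mathcal Q_0(w_0)(w-w_0)\le\gamma,
\end{equation}
then $\max_{b_0\in\mathcal B}|c(w_0,b_0)|\ge|c(w,b)|-\eta/2$.
\end{prop}

Under \eqref{eq:stop}, the index $(w-w_0)'X_0$ acts as independent noise and can be replaced by a bias. If \eqref{eq:stop} fails, a leading eigenvector of $\mathcal Q_0(w_0)$ leads from $w_0$ towards $w$. The search in Step 3 below exploits this alternative.

For estimation we use the following consequence of \citet[Theorem 3.1]{KC}; see also \citet[Proposition 4.2]{ABG}.

\begin{prop}\label{prop:conc}
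Let $U_1,\dots,U_k$ be i.i.d.\ with $\|U_1\|_p\le a\,p^{2/\alpha}$ for all $p\ge1$. For every $u\ge1$, with probability at least $1-3e^{-u}$,
\[
\Big|\frac1k\sum_{i=1}^kU_i-\E U_1\Big|\le Ca\Big(\sqrt{\frac uk}+\frac{u^{2/\alpha}}k\Big).
\]
\end{prop}

We now describe the algorithm. Steps 2--4 assume that certain sample averages have a stated accuracy, and Step 5 shows that they do.

\paragraph{Step 1: Independent blocks.}
Extract $n$ blocks of $2m^2+1$ consecutive observations, with starting points $\lfloor T/n\rfloor$ apart. Index the times within each block by $-m^2,\dots,m^2$. By the definition of $\beta$ and induction on the number of blocks \citep{Yu}, their joint law is within total variation distance $n\beta(\lfloor T/n\rfloor-2m^2)$ of the law of $n$ independent blocks. It therefore suffices to prove \eqref{eq:oracle} with probability $1-\delta$ for independent blocks.

We divide the blocks into batches of equal size, discarding any remainder. Each round of estimation below uses a fresh batch.

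\paragraph{Step 2: The innovations.}
Let $\Sigma=\E Z_0Z_0'$ and $\Gamma=\E X_1Z_0'=A\Sigma+\E\rho Z_0'$. Compute sample averages $\hat\Sigma$ and $\hat\Gamma$ that are accurate to $m^{-3}$ in operator norm. Put $\tilde\Sigma=\hat\Sigma+2m^{-3}I$ and $\hat A=\hat\Gamma\tilde\Sigma^{-1}$. Then $\tilde\Sigma\succeq\Sigma+m^{-3}I$ and
\[
(\hat A-A)\tilde\Sigma=\E\rho Z_0'+\Xi,\qquad\text{where }\|\Xi\|=\|\hat\Gamma-\Gamma+A(\Sigma-\tilde\Sigma)\|\le4\Lambda m^{-3}.
\]
By Cauchy--Schwarz and \ref{a:mean}, $\|(\E\rho Z_0')\tilde\Sigma^{-1/2}\|\le\Lambda m^{-3/2}$. Since $\|\tilde\Sigma^{-1/2}\|\le m^{3/2}$, we obtain $\|(\hat A-A)\tilde\Sigma^{1/2}\|\le5\Lambda m^{-3/2}$. Hence $\|\hat A-A\|\le5\Lambda$, and $\|v'(\hat A-A)Z_0\|_2\le5\Lambda m^{-3/2}$ for unit $v$, with $\hat A$ held fixed.

Thus \ref{a:mean} holds for $\hat A$ with $6\Lambda$ in place of $\Lambda$. From now on we write $A$ for $\hat A$ and $\Lambda$ for $6\Lambda$.

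\paragraph{Step 3: The search for one unit.}
Let $\eta\in(0,1)$, and let $G(S_t)$ be a given function of $(Y_t,X_t)$ with $|G|\le1$. We find $\hat w,\hat b$ and a sign $\hat s$ such that $|\hat w|\le W$ and
\begin{equation}\label{eq:unit}
\hat s\,c(\hat w,\hat b)\ge\sup_{|w|,|b|\le W}|c(w,b)|-\eta .
\end{equation}
Take $N,\ell,\gamma$ from Proposition \ref{prop:dec} and set
\[
t_0=48N^4\Lambda^2\ell,\quad\tau=\frac{\gamma}{24\Lambda^2},\quad r=\min\Big\{d,\Big\lceil\frac{t_0}\tau\Big\rceil\Big\},\quad h=\sqrt{\frac\gamma{2t_0}},\quad J=\Big\lceil\frac{\Lambda^2}{h^2}\Big\rceil .
\]
Proposition \ref{prop:cov} gives $\tr\mathcal Q_0(w_0)\le t_0$. For $m\ge(\Lambda/\eta)^C$ it also gives $\|\mathcal Q(w_0)-\mathcal Q_0(w_0)\|\le\tau/2$, and we have $L\le m^2$, so each statistic fits in a block.

Grow a tree of depth $J$ whose nodes are weight vectors and whose root is $0$, using one batch per level. At a node $w_0$, estimate the sum of the matrices $M(\cdot)$ that enter $\mathcal Q(w_0)$ to accuracy $\tau/4$. Symmetrize the estimate and add its diagonal part. The result $\hat{\mathcal Q}$ satisfies $\|\hat{\mathcal Q}-\mathcal Q_0(w_0)\|\le\tau$. Let $z_1,\dots,z_r$ be orthonormal eigenvectors for its $r$ largest eigenvalues. The children of $w_0$ are the projections of the $2r$ points $w_0\pm hz_i$ onto the ball of radius $W$.

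We claim that for every $w$ in this ball, some node satisfies \eqref{eq:stop}. Let $v=w-w_0$, so that $|v|\le2\Lambda$. By Weyl's inequality, each eigenvalue of $\hat{\mathcal Q}$ exceeds the corresponding eigenvalue of $\mathcal Q_0(w_0)$ by at most $\tau$. The latter eigenvalues are nonnegative and sum to at most $t_0$, so those with index above $r$ are at most $\tau$. Therefore
\[
v'\mathcal Q_0(w_0)v\le v'\hat{\mathcal Q}v+\tau|v|^2\le t_0\max_{i\le r}(z_i'v)^2+3\tau|v|^2\le t_0\max_{i\le r}(z_i'v)^2+\frac\gamma2 .
\]
If \eqref{eq:stop} fails, then $|z_i'v|>h$ for some $i\le r$. Projection onto the ball does not increase the distance to $w$, so some child $w_1$ satisfies
\[
|w-w_1|^2\le|v|^2-2h|z_i'v|+h^2\le|v|^2-h^2 .
\]
Follow such children from the root. Either \eqref{eq:stop} holds before depth $J$, or the node reached at depth $J$ equals $w$, in which case \eqref{eq:stop} is trivial. This proves the claim.

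With one more batch, estimate $c(w_0,b_0)$ to accuracy $\eta/4$ for every node $w_0$ and every $b_0\in\mathcal B$. Let $(\hat w,\hat b)$ give the estimate of largest modulus, and let $\hat s$ be its sign. The claim and Proposition \ref{prop:dec} yield \eqref{eq:unit}. The tree has at most $(2r+1)^J\le\exp((\Lambda/\eta)^C)$ nodes.

\paragraph{Step 4: The network.}
Let $\phi_{w,b}(x)=\sigma(w'x+b)-\sigma(b)$ and $\varrho=4^{1/\alpha}\Lambda^3$. Since $|\phi_{w,b}(x)|\le|w'x|$, every combination $f=\sum_k\psi_k\phi_{w_k,b_k}$ with $\sum_k|\psi_k|\le B$ and $|w_k|\le W$ has $\|f(X)\|_4\le\varrho$. Also $\|Y\|_4\le\varrho$. Set
\[
\vartheta=\frac{128\varrho^3}\eps,\qquad\eta=\frac\eps{16\vartheta\Lambda},\qquad a=\frac\eps{16\varrho^2},\qquad K=\Big\lceil\frac1a\log\frac{4\varrho^2}\eps\Big\rceil .
\]
Then $\Lambda/\eta\le\kappa^C$, so the conditions on $m$ in Step 3 follow from $m\ge\kappa^C$.

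Start from $f_0=0$. Given $f_j$, let $U=Y-f_j(X)$, and let $U_\vartheta$ be $U$ clipped to $[-\vartheta,\vartheta]$. Run Step 3 with $G=U_\vartheta/\vartheta$. Put $\hat\phi=B\hat s\,\phi_{\hat w,\hat b}$ and $f_{j+1}=(1-a)f_j+a\hat\phi$.

Fix $f^*\in\F_0$. We have $\|U-U_\vartheta\|_2\le\|U\|_4^2/\vartheta\le4\varrho^2/\vartheta$, and both $\hat\phi$ and $f^*$ have standard deviation at most $\varrho$. So \eqref{eq:unit} gives
\[
\Cov(U,\hat\phi)\ge\Cov(U,f^*)-\vartheta B\eta-8\varrho^3/\vartheta\ge\Cov(U,f^*)-\eps/8 .
\]
Let $\mathcal V(f)=\Var(Y-f(X))$. By convexity, $\mathcal V(f^*)\ge\mathcal V(f_j)-2\Cov(U,f^*-f_j)$. Hence
\begin{align*}
\mathcal V(f_{j+1})&\le\mathcal V(f_j)-2a\Cov(U,\hat\phi-f_j)+4a^2\varrho^2\\
&\le\mathcal V(f_j)-a\big(\mathcal V(f_j)-\mathcal V(f^*)\big)+a\eps/2 .
\end{align*}
Iterating, $\mathcal V(f_K)-\mathcal V(f^*)\le\varrho^2e^{-aK}+\eps/2\le3\eps/4$.

Finally, estimate $\E(Y-f_K(X))$ to accuracy $\sqrt\eps/2$, and add the estimate to $f_K$ to obtain $\hat f$. Then $\hat f\in\F$ has at most $K\le\kappa^C$ hidden units, and
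\[
R(\hat f)\le\mathcal V(f_K)+\eps/4\le\mathcal V(f^*)+\eps\le R(f^*)+\eps .
\]

\paragraph{Step 5: Probability and cost.}
The algorithm uses $K(J+1)+2\le\kappa^C$ batches and estimates at most $\exp(\kappa^C)$ scalar or matrix means. Each covariance $c(w_0,b_0)$ is obtained from the means of $G$, $\phi_{w_0,b_0}$ and their product. Since $m\ge\kappa$, an accuracy of $m^{-C}$ suffices for every mean.

Condition on the earlier batches, and suppose that their estimates were accurate. The statistics averaged in the current batch are then fixed functions of a block. Each scalar statistic, and each bilinear form of a matrix statistic in unit vectors, has $L_p$ norm at most $m^Cp^{2/\alpha}$. This follows from \ref{a:tail}, Cauchy--Schwarz and the bounds $|g^\pm|\le m^2$ and $\|A\|\le\Lambda$.

The norm of a matrix with at most $D$ rows and columns is at most twice its largest bilinear form over two $1/4$-nets of the unit spheres, each with at most $9^D$ points. Apply Proposition \ref{prop:conc} with $u=m^C(D+\log(1/\delta))$ and take a union bound. If the batch size is at least $m^C(D+\log(1/\delta))^{2/\alpha}$, with a larger $C$, then all estimates are accurate with probability at least $1-\delta$. The hypothesis on $n$ provides such batches.

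The work at one node is at most $\kappa^CTD+CnD^2+D^3$, and $D\le n\le T$. The total is therefore at most $TD^2\exp(\kappa^C)$. \qed

\section{Conclusion}\label{sec:end}

Dependence reduces the information in a sample, but it can also make that information cheaper to extract. Under \ref{a:rev}--\ref{a:tail} and with enough persistence, the risk of the best single-layer network can be approached at a cost whose exponent in the dimension does not depend on the accuracy. The argument uses time reversal in place of any explicit knowledge of the marginal law. Two questions remain open: whether the model for the conditional mean is needed, and how close a procedure of this cost can come to the sample size of the ERM.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proofs for Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:app}]
The chain $S_t=(X_t,\epsilon_t)$ is reversible, and for $l\ge1$ its coefficients $\lambda(l)$ and $\beta(l)$ equal those of $X_t$. We verify \ref{a:per}--\ref{a:tail} with $\alpha=\zeta=1$ and with $\Lambda$ replaced by an absolute multiple of itself. We also bound $\beta$. In both cases $m\ge\Lambda$.

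\emph{Langevin dynamics.} Let $P_s$ be the semigroup of $V$. We use three standard facts from \citet[Sections 4.4, 4.7 and 5.6]{BGL}. The Poincar\'e inequality implies $\|f-\E f\|_p\le Cp$ under $\pi$ for $1$-Lipschitz $f$. The bound $\nabla^2U\succeq-\Lambda I$ implies
\begin{align}
P_sf^2-(P_sf)^2&\le\Lambda^{-1}(e^{2\Lambda s}-1)\,P_s|\nabla f|^2,\label{eq:local}\\
(P_1f(x))^2&\le P_1f^2(y)\,\exp\big(\Lambda|x-y|^2/(1-e^{-2\Lambda})\big).\label{eq:harnack}
\end{align}

The first fact gives \ref{a:tail}. Inequality \eqref{eq:local} with $f(x)=v'x$ and $s=1/m$ gives \ref{a:per}$(i)$. For unit $v$, the function $F=v'\nabla U$ is $\Lambda$-Lipschitz and has mean zero, so $\|F\|_4\le C\Lambda$. Since
\[
v'\Delta=-\int_0^{1/m}F(V_s)\,ds+\sqrt2\,v'\mathsf B_{1/m},
\]
we obtain \ref{a:per}$(ii)(a)$. The spectral gap gives $\lambda(l)\le e^{-l/m}\le m/l$.

With $A=(I,-\Theta/m)$ we have $v'\rho=-\int_0^{1/m}(P_sF-F)(V_0)\,ds$. The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give $\|P_sF-F\|_2^2\le s\int|\nabla F|^2d\pi\le s\Lambda^2$. This proves \ref{a:mean}.

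To bound $\beta$, let $s=l/m\ge16\Lambda d$ and $R_0^2=s/(8\Lambda)$. Since $\E|V_0|^2\le d$, we have $\pi(|x|>R_0)\le8\Lambda d/s\le1/2$. For $0\le f\le1$, the function $P_{s-1}f-\pi f$ has $L_2(\pi)$ norm at most $e^{1-s}$. Apply \eqref{eq:harnack} to it and average over $|y|\le R_0$. For $|x|\le R_0$ this gives
\[
|P_sf(x)-\pi f|\le\sqrt2\,e^{1-s+4\Lambda R_0^2}\le4e^{-s/2}.
\]
Therefore $\beta(l)\le8\Lambda d/s+4e^{-s/2}\le16\Lambda dm/l$. The last bound is trivial when $s<16\Lambda d$.

\emph{Glauber dynamics.} For unit $v$ we have $\E((v'\Delta)^2\mid S_0)\le4/d\le8\Lambda/m$, which gives \ref{a:per}$(i)$ and \ref{a:per}$(ii)(b)$. The transition operator is an average of orthogonal projections, so its nontrivial eigenvalues lie in $[0,1-1/m]$. Hence $\lambda(l)\le e^{-l/m}\le m/l$. The $\pi$-average of the $\chi^2$-distance from equilibrium after $l$ steps is the sum of the $2l$-th powers of these eigenvalues. Hence $\beta(l)\le2^{d/2}e^{-l/m}$. Assumption \ref{a:mean} holds with $A=I$ and $\rho=0$.

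For a reversible chain with spectral gap $\lambda_*$, a function $F$ whose conditional mean squared increment is at most $2$ satisfies $\mathbb P(F\ge\E F+u)\le3e^{-u\sqrt{\lambda_*}/2}$ \citep[Theorem 3.3]{Ledoux}. Applying this to $F(x)=\pm\sqrt{d/2}\,v'x$ gives \ref{a:tail} for $X_0$. It holds for $Z_0$ by Jensen's inequality.

In both cases, apply Theorem \ref{thm:main} with $\delta/2$ and the smallest admissible $n$. The bounds on $\beta$ give $n\beta(\lfloor T/n\rfloor-2m^2)\le\delta/2$ when $T\ge(mD/\delta)^C$.
\end{proof}

\subsection{Proofs for Section \ref{sec:limits}}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
We first bound the bias. A unit with $b>3$ has larger risk than the zero unit. A unit with $b<-12/\eps$ has $L_2$ norm at most $\sqrt3\,\eps/12$, so it improves on the zero unit by less than $\eps/3$. We may thus restrict attention to $|b|\le12/\eps$ at a cost of $\eps/3$. Take $B=1$ and $W=13/\eps$.

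Let $\mathcal E=\{|x|^2\le3d/\eps\}$ in part $(i)$, and let $\mathcal E$ be the whole space in part $(ii)$. Put $\bar x=(x',1)'\mathbf 1_{\mathcal E}$ and $\bar y=y\mathbf 1_{\mathcal E}$. For an integer $N\ge2$ we define two stationary chains. Each carries a copy of $(\bar x,\bar y)$ and a scale $s_t\in[0,1]$, and can be simulated from i.i.d.\ draws.

\emph{The walk} has states $(\bar x,\bar y,j)$ with $0\le j\le N$, and scale $s=j/N$. A fair coin moves $j$ up or down. An upward move at $N$ does nothing. A downward move at $0$ replaces $(\bar x,\bar y)$ by a fresh copy. This chain is reversible, with $j$ uniform and independent of $(\bar x,\bar y)$.

\emph{The cycle} has a resting state with $s=0$, and states $(\bar x,\bar y,j)$ with $1\le j<2N$ and $s=\min\{j,2N-j\}/N$. With probability $1/N$ it leaves the resting state for $j=1$ with a fresh copy of $(\bar x,\bar y)$. It then increases $j$ by one per period, and returns to rest from $j=2N-1$.

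In both cases set $X_t=s_t\bar x$, $Y_t=s_t\bar y$ and $Z_t=\E(X_{t+1}\mid S_t)$. The last of these is an explicit function of the state. Assumption \ref{a:mean} holds with $A=I$, and \ref{a:tail} holds with $\alpha=2$ and an absolute constant. Also $\|v'\Delta\|_4\le C/N$ for unit $v$, and $\E s^2\ge2/9$.

Two walks driven by the same coins and draws coalesce once the higher one makes a downward move at $0$. This takes expected time at most $(N+1)(N+2)\le6N^2$. From any starting point, the cycle is at rest at time $2N$ with probability at least $(1-1/N)^{2N}\ge1/16$. So for both chains, $\beta(l)$ and $\lambda(l)/2$ are at most $(15/16)^{\lfloor l/(12N^2)\rfloor}$. Consequently \ref{a:per}$(ii)$ and \ref{a:per}$(iii)$ hold with $\zeta=1$ and $m=C_0N^2$, where $C_0$ is an absolute integer.

The conditional variance in \ref{a:per}$(i)$ is at most $|\bar x|^2/N^2$ for the walk and at most $C/N^2$ for the cycle. We conclude the following, for every $N$.
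\begin{itemize}
\item The truncated walk satisfies all the assumptions with $\Lambda=C\sqrt d/\eps$.
\item The untruncated walk satisfies all of them except \ref{a:per}$(i)$, with $\Lambda=C/\eps$.
\item The cycle satisfies all of them except reversibility, with $\Lambda=C/\eps$.
\end{itemize}

Run the learner on the relevant chain with accuracy $\eps/14$ and $\delta=1/6$. Choose the smallest $N$, $n$ and $T$ that meet its requirements and make the mixing term at most $1/6$. These are polynomial in $d/\eps$. Given the output $\hat f$, define
\[
g(x)=\mathbf 1_{\mathcal E}\ \E_s\big[s\hat f(s\bar x)\big]\big/\E s^2,
\]
where $\E_s$ averages over the $N+1$ values of $s$. By Cauchy--Schwarz in $s$,
\[
R(\hat f)\ge\E s^2\ \E\big[\mathbf 1_{\mathcal E}(y-g(x))^2\big].
\]
By homogeneity, the unit in $\F_0$ with weight vector $(w',b)'$ and no bias has risk at most $\E s^2\ \E(y-(w'x+b)_+)^2$. Finally, $\E[\mathbf 1_{\mathcal E^c}y^2]\le\eps/3$. So with probability at least $2/3$, the excess risk of $g$ is at most $\eps/3+\eps/3+(9/2)(\eps/14)<\eps$. The stated running times follow from the values of $\Lambda$.
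\end{proof}

\subsection{Proofs for Section \ref{sec:proof}}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Let $P$ be the transition operator, $u=\sum_{l=0}^{L-1}P^lg$ and $\xi=u(S_1)-Pu(S_0)$. Then $|u|\le L$, $u-Pu=g-P^Lg$ and $\E(\xi\mid S_0)=0$. By stationarity,
\[
\E|\xi|^2=\|u\|_2^2-\|Pu\|_2^2\le(\|u\|_2+\|Pu\|_2)\,\|u-Pu\|_2\le4L .
\]
Define
\[
H_0=\E(\xi\Delta\mid S_0),\qquad M_0=\re\E(H_0H_0^*),\qquad Q_0(g)=M_0+\diag M_0,
\]
where $*$ is the conjugate transpose. For real $v$ we have $v'M_0v=\E|v'H_0|^2$, so $M_0$ and $\diag M_0$ are positive semidefinite.

$(i)$ The vector $\re H_0$ is the conditional covariance of $\re\xi$ and $X_1$. By conditional Cauchy--Schwarz and \ref{a:per}$(i)$,
\[
(v'\re H_0)^2\le\frac{\Lambda^2}m\,\E\big((\re\xi)^2\mid S_0\big).
\]
Almost surely this holds for a countable dense set of unit vectors $v$, so the right-hand side bounds $|\re H_0|^2$. The same argument applies to the imaginary part. Hence $\tr M_0=\E|H_0|^2\le4L\Lambda^2/m=4\Lambda^2\ell$, which proves $(i)$.

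$(ii)$ By the Markov property and reversibility, $(S_1,\dots,S_L)$ and $(S_{-1},\dots,S_{-L})$ are conditionally independent and identically distributed given $S_0$. Therefore
\[
M(g)=\re\E(HH^*),\qquad\text{where }H=\E(g^+e^+\mid S_0).
\]
Since $\E(g^+\mid S_0,S_1)=u(S_1)=\xi+Pu(S_0)$, we have $H=H_0+Pu(S_0)\rho$. For unit $v$, \ref{a:mean} gives $\|v'(H-H_0)\|_2\le\Lambda\ell/\sqrt m$, and part $(i)$ gives $\|v'H_0\|_2\le2\Lambda\sqrt\ell$. Thus
\[
|v'(M(g)-M_0)v|=\big|\,\|v'H\|_2^2-\|v'H_0\|_2^2\,\big|\le5\Lambda^2\ell^2/\sqrt m .
\]
Both matrices are symmetric, and adding the diagonal parts at most doubles the norm of the difference.

$(iii)$ Write $h_t=e^{\ii\omega'X_t}$. Reversibility gives $\E u(S_0)h_1=\E u(S_1)h_0$, and hence
\[
\E\big[(g-P^Lg)(S_0)\,h_0\big]=\E\big[(u-Pu)(S_0)\,h_0\big]=\tfrac12\E\big[(u(S_1)-u(S_0))(h_1-h_0)\big].
\]
The term $\E[P^Lg(S_0)h_0]=\E[g(S_L)h_0]$ differs from $\E g\,\E h_0$ by at most $\lambda(L)\le\ell^{-\zeta}$. Also $|u(S_1)-u(S_0)-\xi|\le2$ and $\E|h_1-h_0|\le\Lambda|\omega|/\sqrt m$. It follows that
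\begin{equation}\label{eq:dirichlet}
|\Cov(g(S_0),h_0)|\le\ell^{-\zeta}+\frac{\Lambda|\omega|}{\sqrt m}+\tfrac12\big|\E\,\xi(h_1-h_0)\big| .
\end{equation}
Write $h_1-h_0=\ii h_0\,\omega'\Delta+\mathcal R$, where $|\mathcal R|\le(\omega'\Delta)^2/2$. The linear term satisfies
\[
|\E\,\xi h_0\,\omega'\Delta|=|\E\,h_0\,\omega'H_0|\le\sqrt{\omega'M_0\,\omega}.
\]
Under \ref{a:per}$(ii)(a)$,
\[
|\E\,\xi\mathcal R|\le\tfrac12\|\xi\|_2\,\|\omega'\Delta\|_4^2\le\Lambda^2|\omega|^2\sqrt{\ell/m}.
\]
Under \ref{a:per}$(ii)(b)$, at most one coordinate $\Delta_i$ is nonzero, and it then equals $-2X_{0,i}$. Hence $\mathcal R=\sum_ia_i\Delta_i$, where $a_i$ is a function of $X_0$ and $|a_i|\le\omega_i^2$. In this case
\[
|\E\,\xi\mathcal R|\le\sum_i\omega_i^2\,\E|H_{0,i}|\le\sum_i\omega_i^2\sqrt{(M_0)_{ii}}\le|\omega|\sqrt{\omega'(\diag M_0)\,\omega}.
\]
Substituting these bounds in \eqref{eq:dirichlet} proves $(iii)$.
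\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Let $N\ge\Lambda$ and $F(z)=\sigma(z+b)-\sigma(b)$. We first approximate $F$ by a trigonometric polynomial. Let $\theta$ be the $4N$-periodic function equal to $z$ on $[-N,N]$ and to $2N-z$ on $[N,3N]$. Then $F\circ\theta$ is periodic, $1$-Lipschitz and bounded by $N$, and
\[
|F(z)-F(\theta(z))|\le2|z|\,\mathbf 1\{|z|>N\}\le2z^2/N .
\]
Let $a_k$ be the Fourier coefficient of $F\circ\theta$ at frequency $\nu_k=\pi k/(2N)$. We have $|a_k|\le N$, and $\sum_k\nu_k^2|a_k|^2\le1$ by Parseval's identity. Cauchy--Schwarz then gives $\sum_{|k|>N^4}|a_k|\le1/N$. Therefore
\begin{equation}\label{eq:fourier}
\Big|F(z)-\sum_{|k|\le N^4}a_ke^{\ii\nu_kz}\Big|\le\frac{1+2z^2}N\qquad\text{for all }z\in\R .
\end{equation}

Let $v=w-w_0$ and $\bar G=G(S_0)-\E G(S_0)$. Let $\tilde X$ be a copy of $X_0$ that is independent of $S_0$. Then
\[
c(w,b)=\E\,\bar G\,F(w_0'X_0+v'X_0),\qquad\E\,c(w_0,b+v'\tilde X)=\E\,\bar G\,F(w_0'X_0+v'\tilde X).
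\]
By \ref{a:tail}, both arguments of $F$ have second moment at most $C\Lambda^4$. So \eqref{eq:fourier} gives
\[
\big|c(w,b)-\E\,c(w_0,b+v'\tilde X)\big|\le\frac{C\Lambda^4}N+N\sum_{|k|\le N^4}\big|\Cov\big(\bar G\chi_k,e^{\ii\nu_kv'X_0}\big)\big| .
\]
Since $|\E G|\le1$, each summand is at most the sum of the corresponding terms for $G\chi_k$ and for $\chi_k$. Apply Proposition \ref{prop:cov}$(iii)$ to these functions with $\omega=\nu_kv$. Here $|\nu_k|\le2N^3$ and $|\omega|\le4\Lambda N^3$. Each matrix $Q_0(\cdot)$ involved is dominated by $\mathcal Q_0(w_0)$. Under \eqref{eq:stop}, the last display is therefore at most
\begin{equation}\label{eq:err1}
\frac{C\Lambda^4}N+6N^5\Big(10\Lambda N^6\sqrt\gamma+\ell^{-\zeta}+20\Lambda^4N^6\sqrt{\ell/m}\Big).
\end{equation}

It remains to replace the random bias by a grid point. The function $b_0\mapsto c(w_0,b_0)$ is $2$-Lipschitz and is bounded by $2\E|w_0'X_0|\le2\Lambda^2$. Moreover $|b+v'\tilde X|\le2N$ outside an event of probability at most $C\Lambda^4/N^2$. Hence
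\begin{equation}\label{eq:err2}
\big|\E\,c(w_0,b+v'\tilde X)\big|\le\max_{b_0\in\mathcal B}|c(w_0,b_0)|+\frac2N+\frac{C\Lambda^6}{N^2}.
\end{equation}

Choose $N$ so that the first term of \eqref{eq:err1} and the last two terms of \eqref{eq:err2} sum to at most $\eta/4$. Then choose $\gamma$ and $\ell$, and finally the lower bound on $m$, so that the rest of \eqref{eq:err1} is at most $\eta/4$. Each of $N$, $1/\gamma$, $\ell$ and the lower bound on $m$ can be taken to be a fixed power of $\Lambda/\eta$, rounded up to an integer.
\end{proof}

\end{document}
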